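\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{lemmaA}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{remarkA}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ebar}{\overline{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\pspace}{\mathcal{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bV}{\mathbf{V}}

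\title{Two coupling layers suffice: an elementary proof\\ of the universality of POD-CNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
POD-CNF, introduced by Violante, Franco and Manzoni, is a generative reduced order model that combines Proper Orthogonal Decomposition (POD) with a Conditional Normalizing Flow (CNF). Their main theorem states that its average Wasserstein error can be brought within any tolerance of the POD truncation bound. The existing proof glues together unconditional three-layer flows, which are in turn obtained from optimal transport maps and a lattice encoding. In this work, we give a direct proof that needs none of these ingredients. We round the reduced solution to finitely many points with distinct first coordinates, so that one half of the rounded vector determines the other. One coupling layer samples the first half, and a second layer recovers the other half by piecewise linear interpolation. The argument is self-contained and proves slightly more than the original theorem: two layers suffice, which is optimal, and the reduced laws need not be absolutely continuous. With additional layers, it also covers the hyperbolic tangent scale activation used in practice.
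\end{abstract}

\section{Introduction}

When a parametrized partial differential equation depends on unobserved quantities, fixing the known parameters $\bmu$ does not fix the solution. After discretization, one is left with a random vector $\bu_{\bmu}\in\R^{N_h}$, and a surrogate model has to reproduce its law. For this task, Violante, Franco and Manzoni \cite{vfm} proposed the POD-CNF surrogate $\bV\phi(\bmu,\bz)$, in which $\bV\in\R^{N_h\times n}$ is a POD basis, $\bz$ is Gaussian noise, and $\phi$ is a conditional flow made of affine coupling layers \cite{dinh}. Their main result \cite[Theorem 1]{vfm} says that, for every $\epsilon>0$, some flow achieves
\begin{equation}
\label{eq:main}
\int_{\pspace}\W\bigl(\bu_{\bmu},\bV\phi(\bmu,\bz)\bigr)\,\xi(\bmu)\,d\bmu
\;\le\;\Biggl[\sum_{j=n+1}^{N_h}\lambda_j\Biggr]^{1/2}+\epsilon,
\end{equation}
where $\xi$ is the density of the parameters and the $\lambda_j$ are the POD eigenvalues.

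The first term on the right comes from a standard projection estimate. The substance of the theorem is the universality of conditional coupling flows, whose known proof has two stages. The first is the unconditional theorem of Koehler, Mehta and Risteski \cite[Theorem 1]{kmr}. They take Brenier's optimal transport map from the Gaussian to the target, regularize it, and simulate it with three coupling layers, using a lattice encoding at three nested scales. The second stage is \cite[Lemma B.1]{vfm}. There, one such flow is chosen at each point of a net in parameter space, and the flows are glued with indicator functions. The six resulting scale and translation maps are again approximated by networks, and the effect of this replacement is estimated through the densities of the flows.

Other routes to universality are available in related settings. Teshima et al.\ \cite{teshima} deduce it from the approximation of diffeomorphisms, allowing invertible linear layers between the couplings, and Lyu et al.\ \cite{lyu} study parametric diffeomorphisms. Draxler et al.\ \cite{draxler} analyze an iterative construction with rotations and a growing number of well-conditioned layers. Despite the similar terminology, the recent works \cite{geshkovski,alvarez} concern flows generated by differential equations, which are a different architecture from the one in \eqref{eq:main}.

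\subsection{Our contribution}

We prove \eqref{eq:main} in one stage. Since only the \emph{law} of the output matters, there is no need to simulate a prescribed transport map. We replace the target by a nearby law carried by the graph of an explicit piecewise linear function $g$, the same for all $\bmu$. Sampling from a graph is what two coupling layers do naturally: the first produces the argument, and the second evaluates $g$. A single map has to be approximated by a network, and the error is controlled by one Lipschitz estimate. The proof assumes only basic measure theory and the elementary properties of $\W$ listed in Section~\ref{sec:setting}.

Several ingredients come from earlier work. Suppressing the noise with small constant scalings, and storing information in one block for a later layer to decode, are ideas of \cite{kmr}. Rounding a target to finitely many atoms and generating these from scalar noise is the method of Yang, Li and Wang \cite{yang} for non-invertible ReLU generators; see also \cite{bailey,perekrestenko}. The approximation of joint laws by laws carried by graphs is classical in dependence theory \cite{kimeldorf,mikusinski}, and so is parameter-dependent inverse transform sampling in probability \cite[Lemma 3.22]{kallenberg}. The splitting into projection error and latent error is that of \cite{vfm}. Our contribution is the observation that placing the atoms on a fixed graph makes the transport map, the third layer and the gluing over parameters unnecessary. We are not aware of an earlier proof of universality with two affine coupling layers, even in the unconditional case.

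Section~\ref{sec:setting} fixes the assumptions and the architecture. Section~\ref{sec:approach} explains the construction and states the results, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendices, with the central argument in Appendix~\ref{app:universality}.

\section{Problem formulation}
\label{sec:setting}

Norms are Euclidean, and $t_+:=\max\{t,0\}$. For random vectors $X,Y$ of equal dimension, $\W(X,Y)$ is the infimum of $\E\|X'-Y'\|$ over all couplings $(X',Y')$ of their laws. By definition, $\W(X,Y)\le\E\|X-Y\|$ whenever $X$ and $Y$ share a probability space, and applying a $1$-Lipschitz map to both arguments does not increase $\W$. We also use that $\W$ satisfies the triangle inequality and that convergence in $\W$ implies weak convergence \cite[Chapter 6]{villani}.

Let $\pspace\subset\R^p$ be a Borel set with a probability density $\xi$. We consider families $\{\bu_{\bmu}\}_{\bmu\in\pspace}$ of random vectors in $\R^{N_h}$ such that
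\begin{itemize}
\item[(H1)] the law of $\bu_{\bmu}$ depends continuously on $\bmu$ in the $\W$ metric;
\item[(H2)] there is $R>0$ with $\|\bu_{\bmu}\|\le R$ almost surely, for every $\bmu\in\pspace$.
\end{itemize}
Then $\bmu\mapsto\E f(\bu_{\bmu})$ is bounded and continuous for every continuous $f$. Moreover, by the portmanteau theorem,
\begin{equation}
\label{eq:lsc}
\bmu\mapsto\prob(\bu_{\bmu}\in U)\quad\text{is lower semicontinuous, hence Borel, for every open set }U.
\end{equation}

\subsection{POD-CNF surrogates}

Let $\bv_1,\dots,\bv_{N_h}$ be orthonormal eigenvectors of
\[
\mathbf{C}:=\int_{\pspace}\E[\bu_{\bmu}\bu_{\bmu}^\top]\,\xi(\bmu)\,d\bmu,
\]
with eigenvalues $\lambda_1\ge\dots\ge\lambda_{N_h}\ge0$. The POD matrix of rank $n\le N_h$ is $\bV:=[\bv_1,\dots,\bv_n]$.

Coupling layers act on two blocks of coordinates, so we write $n=n_1+n_2$ with $n_1,n_2\ge1$. The splitting in \cite{vfm} is $n_1=n_2=n/2$. Accordingly, the noise $\bz\sim\mathcal{N}(0,\mathbf{I}_n)$ is written as $\bz=(\bx,\by)\in\R^{n_1}\times\R^{n_2}$. A \emph{ReLU network} is a feedforward network with ReLU hidden layers and an affine output layer. Following \cite{vfm}, a \emph{ReLU CNF with $K$ alternating affine coupling layers} is a map $\phi(\bmu,\cdot)=T_{\bmu,K}\circ\dots\circ T_{\bmu,1}$, where
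\[
T_{\bmu,k}(\bx,\by)=
\begin{cases}
\bigl(\bx\odot\exp(s_k(\by,\bmu))+t_k(\by,\bmu),\;\by\bigr)&\text{for odd }k,\\[2pt]
\bigl(\bx,\;\by\odot\exp(s_k(\bx,\bmu))+t_k(\bx,\bmu)\bigr)&\text{for even }k.
\end{cases}
\]
Here $\odot$ and $\exp$ act componentwise. Each $t_k$ is a ReLU network, and each $s_k$ is a ReLU network followed componentwise by a prescribed continuous activation $\rho_k:\R\to\R$. Unless stated otherwise, we keep the standing assumption of \cite{vfm} that $\inf\rho_k=-\infty$.

\section{The two-layer approach}
\label{sec:approach}

Our flows have the form
\begin{equation}
\label{eq:ansatz}
\phi(\bmu,\bz)=(\bX,\bY),\qquad
\bX=\alpha\bx+h(\by,\bmu),\qquad
\bY=\beta\by+g(\bX),
\end{equation}
where $h$ and $g$ are ReLU networks and $\alpha,\beta>0$ are small constants. This is a composition of two alternating coupling layers with constant scalings. Such a map is Lipschitz in $(\bmu,\bz)$, so the Wasserstein errors that we integrate are finite and continuous in $\bmu$.

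\subsection{Theoretical rationale}
\label{sec:theory}

\paragraph{The projection error.}
We first pass to the reduced coordinates. The following estimate appears in \cite[Corollary 1]{vfm}; we reprove it so as not to rely on that paper.

\begin{lemma}
\label{lemma:pod}
Assume \textup{(H1)--(H2)}. For every Lipschitz map $\phi:\R^p\times\R^n\to\R^n$,
\[
\int_{\pspace}\W\bigl(\bu_{\bmu},\bV\phi(\bmu,\bz)\bigr)\xi(\bmu)\,d\bmu
\le\Biggl[\sum_{j=n+1}^{N_h}\lambda_j\Biggr]^{1/2}
+\int_{\pspace}\W\bigl(\bV^\top\bu_{\bmu},\phi(\bmu,\bz)\bigr)\xi(\bmu)\,d\bmu.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\paragraph{Sampling from a graph: idea and motivation.}
As $\alpha,\beta\to0$, the output of \eqref{eq:ansatz} tends to $(h,g(h))$, which lies on the graph of $g$. In the Wasserstein metric this restriction is harmless. Indeed, after an arbitrarily small perturbation, the points $(\ba_i,\bb_i)$ of a finite net have distinct first coordinates, and so lie on the graph of a piecewise linear function. Rounding the target to this net leaves only a random index $I$ to be sampled, and the dependence on $\bmu$ is confined to the law of $I$. It remains to let $h$ approximate $\ba_I$.

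\begin{lemma}
\label{lemma:flow}
Let $\{\bc_{\bmu}\}_{\bmu\in\pspace}$ be random vectors in $\R^n$ satisfying \textup{(H1)--(H2)}, and let $\epsilon>0$. There exist ReLU networks $h,g$ and a number $\eta>0$ such that, for all $\alpha,\beta\in(0,\eta]$, the map \eqref{eq:ansatz} satisfies
\[
\int_{\pspace}\W\bigl(\bc_{\bmu},\phi(\bmu,\bz)\bigr)\,\xi(\bmu)\,d\bmu\le\epsilon.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:universality}.\end{proof}

Together, the two lemmas give the main result.

\begin{theorem}
\label{theorem:main}
Assume \textup{(H1)--(H2)} and let $2\le n\le N_h$. For every $\epsilon>0$, there exists a ReLU CNF $\phi$ with two alternating affine coupling layers for which \eqref{eq:main} holds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~\ref{theorem:main} contains \cite[Theorem 1]{vfm}, which assumes in addition that $\pspace$ is compact and that every $\bV^\top\bu_{\bmu}$ has an absolutely continuous law. The latter assumption is restrictive: it fails whenever $\bu_{\bmu}$ is a locally Lipschitz function of fewer than $n$ hidden scalar parameters. The experiments in \cite{vfm} have $n=20$ and at most two hidden parameters.
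\end{remark}

Those experiments also use $\rho_k=\tanh$, which the assumption $\inf\rho_k=-\infty$ excludes. In \eqref{eq:ansatz}, the scalings serve only to shrink the noise, and this can be spread over several layers.

\begin{corollary}
\label{cor:tanh}
Replace the assumption $\inf\rho_k=-\infty$ by the requirement that all layers use the same activation $\rho$, and that $\rho$ takes a negative value. Then Theorem~\ref{theorem:main} remains true with a finite number of layers, which may depend on $\epsilon$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Neither the number of layers in Theorem~\ref{theorem:main} nor the sign condition in Corollary~\ref{cor:tanh} can be improved: see Remark~\ref{remark:sharp}.

\paragraph{Intrinsic limitations of the construction.}
As in \cite{vfm}, the result concerns existence and says nothing about training. For small $\epsilon$, our net has on the order of $(R/\epsilon)^n$ points, and we give no bound on the width of $h$. Like those of \cite{kmr}, our flows are ill-conditioned and have a constant Jacobian determinant. Flows with the latter property are not universal for the Kullback--Leibler divergence \cite{draxler}, so the choice of metric is essential.

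\section{Conclusions}
\label{sec:conclusions}

The universality of POD-CNF follows from a finite cover, a piecewise linear interpolant and inverse transform sampling. In this proof, conditioning requires no separate argument, since $\bmu$ is just another input of the one network that has to be fitted. The same construction identifies the minimal number of coupling layers and accommodates singular reduced laws and bounded scale activations. It does not address how much extra depth improves the conditioning or the size of the networks.

\appendix

\section{Proofs of Section~\ref{sec:theory}}
\label{app:proofs}

In both appendices, we abbreviate $\Ebar[\,\cdot\,]:=\int_{\pspace}\E[\,\cdot\,]\,\xi(\bmu)\,d\bmu$.

\begin{proof}[Proof of Lemma~\ref{lemma:pod}]
Apply the triangle inequality through $\bV\bV^\top\bu_{\bmu}$. Since $\bV$ is an isometry,
\[
\W\bigl(\bu_{\bmu},\bV\phi(\bmu,\bz)\bigr)\le\E\|\bu_{\bmu}-\bV\bV^\top\bu_{\bmu}\|+\W\bigl(\bV^\top\bu_{\bmu},\phi(\bmu,\bz)\bigr).
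\]
Integrating against $\xi$ gives the claim because, by the Cauchy--Schwarz inequality,
\[
\bigl(\Ebar\|\bu_{\bmu}-\bV\bV^\top\bu_{\bmu}\|\bigr)^2
\le\Ebar\sum_{j>n}(\bv_j^\top\bu_{\bmu})^2
=\sum_{j>n}\bv_j^\top\mathbf{C}\bv_j=\sum_{j>n}\lambda_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
As $\bV^\top$ is linear and $1$-Lipschitz, the vectors $\bc_{\bmu}:=\bV^\top\bu_{\bmu}$ satisfy (H1)--(H2). Take $h,g,\eta$ from Lemma~\ref{lemma:flow}. For $k=1,2$, choose $\theta_k$ with $\rho_k(\theta_k)\le\log\eta$, and give the network in $s_k$ zero weights and output biases $\theta_k$. Set $t_1:=h$ and $t_2(\bx,\bmu):=g(\bx)$. The resulting CNF is \eqref{eq:ansatz} with $\alpha=e^{\rho_1(\theta_1)}\le\eta$ and $\beta=e^{\rho_2(\theta_2)}\le\eta$. Lemmas~\ref{lemma:pod} and~\ref{lemma:flow} give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tanh}]
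Take $h,g,\eta$ as above, let $-\kappa<0$ be a value of $\rho$, and choose an integer $r\ge1$ with $e^{-\kappa r}\le\eta$. Use $2r$ layers, with every component of every $s_k$ equal to $-\kappa$, and set
\[
t_k:=0\quad(k\le2r-2),\qquad t_{2r-1}(\by,\bmu):=h(e^{\kappa(r-1)}\by,\bmu),\qquad t_{2r}(\bx,\bmu):=g(\bx).
\]
The first $2r-2$ layers multiply $\bz$ by $e^{-\kappa(r-1)}$. Hence the whole flow is \eqref{eq:ansatz} with $\alpha=\beta=e^{-\kappa r}$, and we conclude as before.
\end{proof}

\section{Universality of two conditional coupling layers}
\label{app:universality}

We need one classical fact about networks, a weak form of the universal approximation theorem in $L^1$ (cf.\ \cite{hornik}). We include its proof for completeness.

\begin{lemmaA}
\label{lemma:relu}
Let $\nu$ be a Borel probability measure on $\R^d$. Every Borel map $\R^d\to\R^{d'}$ with finitely many values is a limit in $L^1(\nu)$ of ReLU networks with two hidden layers.
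\end{lemmaA}

\begin{proof}
These networks form a vector space, so it suffices to approximate the indicator of each Borel set. The class of sets for which this is possible contains $\R^d$, and is closed under proper differences (by linearity) and increasing unions (by dominated convergence). It also contains every closed box $\prod_j[l_j,r_j]$, whose indicator is the bounded pointwise limit, as $k\to\infty$, of
\[
w\mapsto\Bigl(1-k\sum_{j=1}^d\bigl[(l_j-w_j)_++(w_j-r_j)_+\bigr]\Bigr)_+.
\]
By Dynkin's $\pi$--$\lambda$ theorem, it contains all Borel sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:flow}]
\emph{Step 1: place a net on a graph.}
Cover $\{\bc\in\R^n:\|\bc\|\le R\}$ by open balls $B_1,\dots,B_m$ of radius $\epsilon/2$ whose centers $(\ba_i,\bb_i)\in\R^{n_1}\times\R^{n_2}$ have distinct first coordinates $\tau_1<\dots<\tau_m$. To obtain such centers, take a finite cover by balls of radius $\epsilon/4$ and move each center by less than $\epsilon/4$. The piecewise linear interpolant
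\[
g(\bx):=\bb_1+\sum_{i=1}^{m-1}\frac{(x_1-\tau_i)_+-(x_1-\tau_{i+1})_+}{\tau_{i+1}-\tau_i}\,(\bb_{i+1}-\bb_i)
\]
is a ReLU network with $g(\ba_i)=\bb_i$ for all $i$. Let $L$ be its global Lipschitz constant, and set
\[
\eta:=\frac{\epsilon}{2(2+L)(1+\sqrt n)}.
\]

\emph{Step 2: sample a point of the net.}
Let $J_{\bmu}$ be the index of the first ball containing $\bc_{\bmu}$, which exists almost surely by (H2). The functions
\[
F_i(\bmu):=\prob(J_{\bmu}\le i)=\prob(\bc_{\bmu}\in B_1\cup\dots\cup B_i)
\]
are Borel by \eqref{eq:lsc}, and $F_1\le\dots\le F_m=1$. With $G$ the standard normal distribution function, define the Borel map
\[
I=I(\by,\bmu):=\min\{i:\;G(y_1)\le F_i(\bmu)\}.
\]
Since $G(y_1)$ is uniform on $(0,1)$, for each fixed $\bmu$ we have $\prob(I\le i)=F_i(\bmu)$. Thus $I$ has the same law as $J_{\bmu}$, and
\begin{equation}
\label{eq:rounding}
\W\bigl(\bc_{\bmu},(\ba_I,\bb_I)\bigr)\le\E\bigl\|\bc_{\bmu}-(\ba_{J_{\bmu}},\bb_{J_{\bmu}})\bigr\|\le\epsilon/2.
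\end{equation}

\emph{Step 3: compare with the flow.}
Apply Lemma~\ref{lemma:relu} to the map $(\by,\bmu)\mapsto\ba_{I(\by,\bmu)}$, extended by zero for $\bmu\notin\pspace$, with $\nu=\mathcal{N}(0,\mathbf{I}_{n_2})\otimes\xi(\bmu)d\bmu$. It gives a ReLU network $h$ with $\Ebar\|h(\by,\bmu)-\ba_I\|\le\eta$. Let $\alpha,\beta\in(0,\eta]$, and let $(\bX,\bY)$ be as in \eqref{eq:ansatz}. Because $\bb_I=g(\ba_I)$,
\[
\|\bX-\ba_I\|\le\eta\|\bx\|+\|h(\by,\bmu)-\ba_I\|,\qquad
\|\bY-\bb_I\|\le\eta\|\by\|+L\|\bX-\ba_I\|.
\]
Both $\E\|\bx\|$ and $\E\|\by\|$ are at most $\sqrt n$. Hence, by \eqref{eq:rounding} and the triangle inequality,
\begin{align*}
\int_{\pspace}\W\bigl(\bc_{\bmu},\phi(\bmu,\bz)\bigr)\xi(\bmu)\,d\bmu
&\le\frac{\epsilon}{2}+\Ebar\|\bX-\ba_I\|+\Ebar\|\bY-\bb_I\|\\
&\le\frac{\epsilon}{2}+(1+L)(1+\sqrt n)\,\eta+\sqrt n\,\eta\;\le\;\epsilon.\qedhere
\end{align*}
\end{proof}

\begin{remarkA}[Sharpness]
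\label{remark:sharp}
Take $N_h=n$, so that the POD term vanishes, and let $\bu_{\bmu}$ be uniform on the centered ball of radius $1/5$ for every $\bmu$. For every flow and every $\bmu$,
\[
\W\bigl(\bu_{\bmu},\bV\phi(\bmu,\bz)\bigr)\ge\E\|\phi(\bmu,\bz)\|-1/5.
\]
A single layer leaves one block Gaussian, an obstruction already noted in \cite{wehenkel}. In that case $\E\|\phi\|\ge\E|y_1|=\sqrt{2/\pi}>2/5$. If instead the depth is arbitrary but every $\rho_k$ is nonnegative, then no layer decreases volume, and the density of $\phi(\bmu,\bz)$ is at most $(2\pi)^{-n/2}<1/5$. The output then lies outside $[-\frac12,\frac12]^n$ with probability greater than $4/5$, and again $\E\|\phi\|>2/5$. In both cases, \eqref{eq:main} fails for every $\epsilon<1/5$.
\end{remarkA}

\end{document}
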